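# Size and Accuracy of Linear Programs for Shortest Path Problems with Node Failures

Claude

*Autonomous unpublished manuscript*

Consider an a priori path whose failed nodes are skipped, in a network with $n$ unreliable nodes and arc lengths between $1$ and $\Delta$. Jaillet's auxiliary network, with $O(n^{k+2})$ arcs, accounts for all runs of at most $k$ failures, and he proposed it as a heuristic when longer runs are possible. We compare it with every linear programming formulation whose constraints do not depend on the lengths. For networks with a fixed number of stages, a fixed $\Delta$, and any node invariant law, we show that its worst-case error is the best possible: removing any fixed fraction of this error takes $\Omega((n/\log n)^{k+3})$ inequalities. For acyclic networks without stages and independent failures, the same conclusion holds asymptotically, when $\Delta$ is large compared with the guarantee sought. We also show that, when at most $k$ nodes fail ($k$ fixed), a formulation with any constant guarantee is as large as the auxiliary network, up to logarithmic factors. No complexity hypothesis is used.

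## 1. INTRODUCTION

A common way to handle a path problem with a nonadditive objective is to enlarge the network until the objective becomes additive. When the enlarged network is too big, one keeps only part of the history and accepts an error. It is then natural to ask whether another model of the same size would be more accurate.

The Probabilistic Shortest Path Problem (PSPP) is a case in point. One chooses a path from $s$ to $t$, some nodes then fail and are skipped, and the expected length is to be minimized. For networks with $m$ reliable and $n$ unreliable nodes, of which at most $k$ fail, Jaillet [10] gave an auxiliary network with $O(mn^{k+1}+n^{k+2}+m^2)$ arcs. He ended by suggesting its use as a heuristic for laws under which more than $k$ failures are unlikely.

Here we ask how far this construction can be improved. A conditional bound on running time would naturally start from the minimum weight clique hypothesis, but that hypothesis has been refuted [2]. We look instead for unconditional bounds on the size of linear programs, of which auxiliary networks are a special case.

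This approach goes back to Yannakakis [17]; see [8] for exponential bounds and [4] for approximate formulations. Treewidth is related to the size of exact formulations in [1, 7], and to the strength of the Sherali–Adams hierarchy in [5, 13]. The closest work is that of Chan, Lee, Raghavendra, and Steurer [6]. They showed that, for Boolean constraint satisfaction problems, linear programs of size $n^{r/2}$ are no stronger than $r$ rounds of that hierarchy (see [11, 12] for refinements). Our question calls for both the exact exponent and the exact approximation ratio, which these results do not supply.

In this paper, we first treat networks with a fixed number of stages, for all node invariant laws. We compute the guarantee $\rho_k$ of the auxiliary network of size $O(n^{k+2})$ and show that a fixed improvement of it costs a further factor $n$, up to logarithms, as long as $\Delta$ is bounded. Thus the best guarantee is a step function of the size exponent, and Jaillet's networks attain every step. We then remove the stages. For independent failures of probability $q$ and large $\Delta$, we show that a bounded guarantee $1+(\Delta-1)q^{k+1}$ is asymptotically optimal on acyclic networks. Finally, for at most $k$ failures, we show that all three terms of Jaillet's bound are needed, up to logarithms, by any formulation with a constant guarantee.

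Two ingredients are borrowed: Tseitin's parity equations [15], as used for graphs of large treewidth in [3, 5], and the entropy argument of [6]. The exact ratio comes from imposing the parity equations of all graphs of large treewidth at once.

## 2. THE PSPP IN MULTISTAGE NETWORKS

### 2.1. Introduction

In a multistage network, the unreliable nodes are divided into $\ell$ stages, and a path takes one node from each stage in turn. Its expected length has a term for every pair of stages. The auxiliary network keeps the pairs at distance at most $k+1$.

We will construct lengths for which every path must pay as much as if all the other pairs had length $\Delta$, while a small linear program can certify little more than if all lengths were $1$.

### 2.2. Notation and Assumptions

As in [10], nodes that never fail are *black*, nodes that may fail are *white*, and $W$ is the number of white nodes that work. Until Section 3.4, the only black nodes are $s$ and $t$.

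A law is *node invariant* if the probability of a set of failures depends only on its cardinality. For such a law, let $p$ be the probability that a given white node works, and let $\alpha_r$ be the probability that two given white nodes work and $r$ other given ones fail. Clearly,

$$\alpha_0\ge\alpha_1\ge\alpha_2\ge\cdots. \tag{1}$$

For independent failures of probability $q=1-p$, we have $\alpha_r=p^2q^r$.

The stages $V_1,\dots,V_\ell$ have $w\ge2$ white nodes each, so $n=\ell w$. Put $V_0=\{s\}$ and $V_{\ell+1}=\{t\}$. Every arc from an earlier stage to a later one has a length $d(u,v)\in[1,\Delta]$. A path is a sequence $c=(x_0,\dots,x_{\ell+1})$ with $x_i\in V_i$. Its expected length is

$$E_d[L_c]=\sum_{0\le i<j\le\ell+1}\pi_{ij}\,d(x_i,x_j), \tag{2}$$

where $\pi_{ij}$ is the probability that $(x_i,x_j)$ is traversed. This probability does not depend on $c$, and $\pi_{ij}=\alpha_{j-i-1}$ for $1\le i<j\le\ell$. The expected number of arcs traversed is

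$$B=\sum_{i<j}\pi_{ij}=1+\ell p.$$

We write $\mathrm{OPT}(d)$ for the minimum of $E_d[L_c]$ over all paths.

Our model of linear programming is that of [6]. Fix the nodes, the law, and the class of admissible lengths. A *formulation of size $N$* consists of:

- a polyhedron $Q$, in any dimension, described by any number of equations and by $N$ inequalities, among which we count the inequality $0\le1$;
- a point $u_c\in Q$ for every path $c$;
- an affine function $\lambda_d$ for every admissible $d$, such that $\lambda_d(u_c)=E_d[L_c]$ for all $c$.

The dependence of $\lambda_d$ on $d$ is unrestricted. The value $\mathrm{LP}(d)=\inf_Q\lambda_d$ is at most $\mathrm{OPT}(d)$. The formulation has *guarantee* $\rho\ge1$ if $\mathrm{OPT}(d)\le\rho\,\mathrm{LP}(d)$ for all admissible $d$.

**Remarks:**

1. An auxiliary network that represents every path with its expected length is a formulation: $Q$ is the set of unit flows, with one inequality per arc.
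2. Approximate auxiliary networks are also covered. Suppose that a linear program has fixed constraints, an objective $\lambda_d$ that is affine in $d$, and a value between $\mathrm{OPT}(d)/\rho$ and $\mathrm{OPT}(d)$ for all lengths in $[1,\Delta]$. By the minimax theorem, each path $c$ has a feasible point $u_c$ with $\lambda_d(u_c)\le E_d[L_c]$ for all $d$. The difference is affine in $d$ and nonnegative, so it is a nonnegative combination of the functions $1$, $d(a)-1$, and $\Delta-d(a)$, where $a$ ranges over the arcs. Adding the $O(n^2)$ coefficients as nonnegative variables gives a formulation with the same value.

We will use formulations only through the following standard fact [6, 17].

**Lemma 1.** *Let a formulation have size $N$, and let $(d_y)$ be a family of admissible lengths with $\mathrm{LP}(d_y)\ge\sigma$ for all $y$. Then there are nonnegative functions $a_r$ and $b_r$ such that*

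$$E_{d_y}[L_c]-\sigma=\sum_{r=1}^N a_r(c)\,b_r(y)\qquad\text{for all }c\text{ and }y.$$

*Proof.* The function $\lambda_{d_y}-\sigma$ is nonnegative on $Q$. By Farkas' lemma, it agrees on $Q$ with a nonnegative combination of the slacks of the $N$ inequalities. Let $b_r(y)$ be the multipliers and $a_r(c)$ the slacks at $u_c$. ∎

### 2.3. The Accuracy of the Auxiliary Network

Let $0\le k\le\ell-2$. Call a pair of stages $(i,j)$ *long* if $1\le i<j\le\ell$ and $j-i\ge k+2$. Let $\tau_k$ be the total weight of the long pairs, and define $\rho_k$ by

$$\tau_k=\sum_{r=k+1}^{\ell-2}(\ell-1-r)\alpha_r,\qquad \rho_k=1+(\Delta-1)\frac{\tau_k}{B}. \tag{3}$$

**Theorem 1.** *For multistage networks with a node invariant law and lengths in $[1,\Delta]$, the auxiliary network for $k$ failures gives a formulation of size $O(n^{k+2})$ with guarantee $\rho_k$.*

*Proof.* Let $\tilde L_c$ be the sum (2) with $d(x_i,x_j)$ replaced by $1$ for the long pairs. Since $\tilde L_c\ge B$,

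$$\tilde L_c\le E_d[L_c]\le\tilde L_c+(\Delta-1)\tau_k\le\rho_k\tilde L_c. \tag{4}$$

Following [10], take as nodes $s$, $t$, and the tuples of $k+1$ white nodes from consecutive stages. Join $(x_i,\dots,x_{i+k})$ to $(x_{i+1},\dots,x_{i+k+1})$. Join $s$ to the tuples that begin in $V_1$, and join the tuples that end in $V_\ell$ to $t$. This network is acyclic, has $O(n^{k+2})$ arcs, and its $s$–$t$ paths correspond to the paths $c$. Each term of $\tilde L_c$ depends on white nodes from at most $k+2$ consecutive stages, so it can be charged to one layer of arcs. The path corresponding to $c$ then has length $\tilde L_c$.

To the unit flows in this network, add a variable $z_{uv}\ge0$, with cost $d(u,v)-1$, for each original arc between the stages of a long pair. The point $u_c$ consists of the path corresponding to $c$, with $z_{x_ix_j}=\pi_{ij}$ for the long pairs and $z=0$ elsewhere. Its cost is $E_d[L_c]$. The value of the program is $\min_c\tilde L_c$, and (4) gives the guarantee. ∎

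### 2.4. Lower Bounds for Arbitrary Formulations

Throughout this subsection, $\langle\cdot\rangle$ denotes an average under the uniform distribution.

#### 2.4.1. A System of Labels

We use the following theorem of Seymour and Thomas [14]. If a graph $H$ has treewidth greater than $h$, then one can choose a component $C_S$ of $H-S$, for every set $S$ of at most $h+1$ vertices, in such a way that $S\subseteq S'$ implies $C_{S'}\subseteq C_S$.

**Lemma 2.** *Let $h\ge1$ and $\ell\ge h+2$. There are finite label sets $\Sigma_1,\dots,\Sigma_\ell$, a compatibility relation between $\Sigma_i$ and $\Sigma_j$ for each $i<j$, and a real function $D$ on $\Sigma=\Sigma_1\times\dots\times\Sigma_\ell$ with $\langle D\rangle=1$, such that:*

*(i) For every $z\in\Sigma$, the pairs $ij$ with $z_i,z_j$ compatible form a graph of treewidth at most $h$.*

*(ii) $\langle D\varphi\rangle\ge0$ for every nonnegative function $\varphi$ of at most $h+1$ coordinates.*

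*(iii) $\langle DI_{ij}\rangle=0$ for all $i<j$, where $I_{ij}(z)$ is $1$ if $z_i,z_j$ are incompatible and $0$ otherwise.*

*Proof.* First consider one connected graph $H$ of treewidth greater than $h$, whose vertices form a subset of $\{1,\dots,\ell\}$. Choose a root, and give each edge a variable modulo $2$. The *equation at* a vertex $v$ requires the variables on the edges at $v$ to sum to $1$ if $v$ is the root, and to $0$ otherwise. These equations add up to $0=1$, so they have no common solution.

An *$H$-label* at $v$ is an assignment to the edges at $v$ that satisfies the equation at $v$. An index outside $H$ has a single, empty $H$-label. Labels at $i$ and $j$ *disagree* if $ij$ is an edge of $H$ to which they give different values. However the $H$-labels are chosen, they disagree on some edge of $H$.

For $S\subseteq\{1,\dots,\ell\}$ with $|S|\le h+1$, let $C_S$ be as above, ignoring indices outside $H$. Let $X_S$ be the set of assignments to all edges of $H$ that satisfy the equations outside $C_S$. If $S\subseteq S'$, then $X_{S'}\subseteq X_S$. We claim that these two sets have the same projection on the edges that meet $S$.

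Indeed, take an element of $X_S$ and a vertex $u\in C_{S'}$. For each vertex $v\ne u$ whose equation fails, flip the values along a path from $v$ to $u$ inside $C_S$. Such a flip affects only the equations at $v$ and $u$, and changes no edge that meets $S$. In the end, all equations hold except the one at $u$, so the result lies in $X_{S'}$. This proves the claim.

Since $X_\emptyset$ contains all assignments, the claim shows that every $X_S$ is a nonempty affine space. Let $\mu^H_S$ be the distribution of the labels at $S$ read from a uniform element of $X_S$. These labels never disagree. A projection of the uniform distribution on an affine space is uniform on its image. Hence, by the claim, $\mu^H_S$ is the marginal of $\mu^H_{S'}$ whenever $S\subseteq S'$.

Now let a label in $\Sigma_i$ consist of one $H$-label at $i$ for every such graph $H$. Two labels are *compatible* if they disagree for no $H$. The graph of compatible pairs of any $z\in\Sigma$ then contains none of the graphs $H$, which gives (i).

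Let $\mu_S$ be the product of the $\mu_S^H$ over all $H$, and let $\nu_S$ be its density with respect to the uniform distribution, regarded as a function on $\Sigma$. Put

$$D_S=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\nu_T,\qquad D=\sum_{|S|\le h+1}D_S.$$

Averaging $\nu_T$ over a coordinate $i\in T$ gives $\nu_{T\setminus\{i\}}$, so averaging $D_S$ over any coordinate of $S$ gives $0$. Hence, for $|U|\le h+1$, the average of $D$ over the coordinates outside $U$ is $\sum_{S\subseteq U}D_S=\nu_U$. In other words, if $\varphi$ depends only on the coordinates in $U$, then $\langle D\varphi\rangle$ is the mean of $\varphi$ under $\mu_U$. This gives $\langle D\rangle=1$ and (ii). It also gives (iii), because $h+1\ge2$. ∎

Property (i) has the following consequence for a node invariant law. Suppose that a path has $\ell'$ white nodes, which carry labels from distinct sets $\Sigma_i$. Then

$$\sum_{\text{incompatible pairs}}\Pr(\text{the pair is traversed})\ \ge\ \sum_{r=h}^{\ell'-2}(\ell'-1-r)\alpha_r. \tag{5}$$

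To see this, recall that every subgraph of a graph of treewidth at most $h$ has a vertex of degree at most $h$. Removing such vertices one at a time shows that at most $\sum_{i=0}^{\ell'-1}\min(h,i)$ pairs are compatible. This is exactly the number of pairs at distance at most $h$ along the path. By (1), those are the heaviest pairs, and the right side of (5) is the weight of the others.

#### 2.4.2. Counting the Inequalities

Let $V_1,\dots,V_\ell$ be disjoint sets of at least two nodes each, not necessarily of equal size. Let $\Pi$ be the product of the $h+2$ smallest sizes. A *labeling* $y$ gives each node of $V_i$ a label in $\Sigma_i$. For $x\in V_1\times\dots\times V_\ell$, let $y(x)\in\Sigma$ be the vector of its labels. We also regard $x$ as a set of $\ell$ nodes.

The next proof follows the method of [6], with the parameters chosen so that nothing is lost in the exponent.

**Lemma 3.** *There is a $\kappa>0$, depending only on $h$ and $\ell$, with the following property. Let $\omega_{ij}\ge0$ be weights with sum $\Omega>0$, let $\eta>0$, and suppose that for all $x$ and $y$*

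$$\sum_{i<j}\omega_{ij}I_{ij}(y(x))-\eta\Omega=\sum_{r=1}^Na_r(x)\,b_r(y), \tag{6}$$

*where all $a_r$ and $b_r$ are nonnegative. Then $N\ge\kappa\,\Pi\,(\eta^2/\ln\Pi)^{h+2}$.*

*Proof.* We may assume that $\Omega=1$. Write the left side of (6) as $f(y(x))$. Then $0\le f\le1$ and $\eta\le1$, and Lemma 2 gives $\langle Df\rangle=-\eta$. In particular, $N\ge1$. Let $\|D\|\ge1$ be the maximum of $|D|$, and put $\delta=\eta/(3\|D\|)$.

Ignore the terms in which $b_r$ vanishes identically, and scale the others so that $\langle b_r\rangle=1$, the average being over all labelings. Averaging (6) over $y$ gives $\sum_ra_r(x)\le1$. Call $r$ *regular* if $\max b_r\le N/\delta$. If $r$ is not regular, then $a_r(x)\le\delta/N$ for every $x$, because $a_r(x)b_r(y)\le1$.

We first show that, on the nodes of any $x$, a regular function $b=b_r$ depends essentially on those in one small set. For a set $J$ of nodes, let $b^J$ be the conditional average of $b$ given the labels on $J$, and let $\Phi(J)=\langle b^J\ln b^J\rangle$. Then $0\le\Phi(J)\le\ln(N/\delta)$. For $J\subseteq J'$, Pinsker's inequality gives

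$$\Phi(J')-\Phi(J)=\bigl\langle b^{J'}\ln(b^{J'}/b^J)\bigr\rangle\ge\tfrac12\bigl\langle|b^{J'}-b^J|\bigr\rangle^2.$$

Start from $J=\emptyset$. As long as some $x$ has $\langle|b^{J\cup x}-b^J|\rangle>\delta$, replace $J$ by $J\cup x$. Each replacement increases $\Phi$ by more than $\delta^2/2$, so we stop at a set $J=J_r$ with at most

$$R=2\ell\,\delta^{-2}\ln(N/\delta)$$

nodes. Now take conditional averages given the labels on $x$. This turns $b^{J\cup x}$ into $b^x$. It turns $b^J$ into $b^{J\cap x}$, because the labels are independent. Therefore

$$\bigl\langle|b_r^x-b_r^{J_r\cap x}|\bigr\rangle\le\delta\qquad\text{for every }x. \tag{7}$$

A uniformly random $x$ has at least $h+2$ nodes in $J_r$ with probability at most $\binom{\ell}{h+2}R^{h+2}/\Pi$. Suppose that

$$N\binom{\ell}{h+2}R^{h+2}<\Pi. \tag{8}$$

Then some $x$ has at most $h+1$ nodes in $J_r$ for every regular $r$. Fix this $x$, multiply (6) by $D(y(x))$, and average over $y$:

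$$-\eta=\sum_ra_r(x)\,\bigl\langle D(y(x))\,b_r^x(y)\bigr\rangle.$$

For regular $r$, the average on the right is at least $-\delta\|D\|$, by (7) and Lemma 2(ii). For the other $r$, it is at least $-\|D\|$, and their coefficients add up to at most $\delta$. Thus $\eta\le2\delta\|D\|=2\eta/3$, a contradiction. So (8) is false.

If $N\le\Pi$ and $1/\delta\le\Pi$, then $R\le36\,\ell\,\|D\|^2\eta^{-2}\ln\Pi$, and the failure of (8) gives the bound. If $N>\Pi$, the bound holds for any $\kappa\le1$. If $1/\delta>\Pi$, then $\Pi\eta<3\|D\|$, and the bound follows from $N\ge1$ for any $\kappa\le1/(3\|D\|)$. ∎

Our main result follows.

**Theorem 2.** *Let $k\ge0$ and $\ell\ge k+3$. There is a $\kappa>0$, depending only on $k$ and $\ell$, with the following property. Consider multistage networks with $\ell$ stages of $w\ge2$ nodes, lengths in $[1,\Delta]$, and any node invariant law for which $\rho_k>1$. For $0<\varepsilon\le1$, every formulation with guarantee $\rho=1+(1-\varepsilon)(\rho_k-1)$ has size at least*

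$$\kappa\left(\frac{\varepsilon^2\,w}{\rho^2\ln w}\right)^{k+3}.$$

*Proof.* Take the labels of Lemma 2 with $h=k+1$. Put $\tau=\tau_k>0$ and $\omega_{ij}=\min(\pi_{ij},\tau)$ for $1\le i<j\le\ell$.

Given a labeling $y$, define lengths $d_y$ as follows. If white nodes $u\in V_i$ and $v\in V_j$ have incompatible labels, with $i<j$ and $\pi_{ij}>0$, put

$$d_y(u,v)=1+(\Delta-1)\,\omega_{ij}/\pi_{ij}.$$

All other arcs have length $1$. These lengths lie in $[1,\Delta]$, and the path $c$ through $x$ has

$$E_{d_y}[L_c]=B+(\Delta-1)F(y(x)),\qquad\text{where }F=\sum_{i<j}\omega_{ij}I_{ij}.$$

We have $F\ge\tau$ everywhere. Indeed, either some incompatible pair has $\omega_{ij}=\tau$, or all of them have $\omega_{ij}=\pi_{ij}$ and (5) applies. Hence $\mathrm{OPT}(d_y)\ge B\rho_k$, and the guarantee gives

$$\mathrm{LP}(d_y)\ge\frac{B\rho_k}{\rho}=B+(\Delta-1)\frac{\varepsilon\tau}{\rho}.$$

By Lemma 1, the function $F(y(x))-\varepsilon\tau/\rho$ has a representation (6) in which $N$ is the size of the formulation. Since $\Omega\le\ell^2\tau$, we have $\eta\ge\varepsilon/(\rho\ell^2)$. Lemma 3, with $\Pi=w^{k+3}$, completes the proof. ∎

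**Remarks:**

1. Fix $\ell$, $\Delta>1$, and independent failures of probability $q\in(0,1)$. Then $\rho_0>\rho_1>\dots>\rho_{\ell-2}=1$. By Theorems 1 and 2, for $1\le k\le\ell-2$ and any fixed $\rho$ with $\rho_k\le\rho<\rho_{k-1}$, the smallest formulation with guarantee $\rho$ has size $n^{k+2-o(1)}$.
2. As $\ell$ grows, $\rho_k$ tends to $1+(\Delta-1)q^{k+1}$. For example, with $q=0.1$ and $\Delta=101$, the best guarantees for sizes $O(n^2)$, $O(n^3)$, $O(n^4)$, and $O(n^5)$ tend to $11$, $2$, $1.1$, and $1.01$. Size $n^{3.99}$ is asymptotically no better than size $O(n^3)$.

#### 2.4.3. Generalizations

Suppose only that the probabilities $\pi_{ij}$ in (2) do not depend on the path. This holds, for instance, if failures are independent and each stage has its own failure probability. Define

$$\tau_k^*=\min_G\ \sum_{1\le i<j\le\ell,\ ij\notin G}\pi_{ij},$$

where $G$ ranges over the graphs on $\{1,\dots,\ell\}$ of treewidth at most $k+1$. Put $\rho_k^*=1+(\Delta-1)\tau_k^*/B$, where again $B=\sum\pi_{ij}$.

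**Theorem 3.** *For multistage networks with such a law and lengths in $[1,\Delta]$, there is a formulation of size $O(n^{k+2})$ with guarantee $\rho_k^*$. Moreover, Theorem 2 holds with $\rho_k^*$ in place of $\rho_k$.*

*Proof.* The proof of Theorem 2 used node invariance only to show that the incompatible pairs have total weight at least $\tau$. For $\tau=\tau_k^*$, this is immediate from Lemma 2(i).

For the formulation, let $G$ attain the minimum, and now call a pair of white stages long if it is not an edge of $G$. Take a tree decomposition of $G$ with at most $\ell$ bags, each of at most $k+2$ stages. We use the usual junction tree program [16]. Its variables give, for each bag, a probability distribution on the choices of nodes in those stages. Its equations require adjacent bags to have the same marginal on their intersection.

By sampling the bags outward from a root, we see that every feasible point consists of the marginals of a random path. Each term of $\tilde L_c$ is determined within one bag, so the program computes $\min_c\tilde L_c$. Add the variables $z_{uv}$ and conclude as in Theorem 1. ∎

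Without node invariance, the auxiliary network need not be optimal. If three stages work independently with probabilities $1$, $1/4$, and $1$, then the auxiliary network for $k=0$ neglects the weight $\pi_{13}=3/4$, whereas $\tau_0^*=1/4$.

## 3. THE PSPP IN NETWORKS WITHOUT STAGES

### 3.1. Introduction

In the problem of [10], a path may use any number of nodes. It could then escape the incompatible pairs of Section 2 by leaving out stages. We show that suitable lengths make this unprofitable, first for independent failures and then for a bounded number of failures.

### 3.2. Notation and Assumptions

In an *acyclic network*, the white nodes are numbered $1,\dots,n$, and a path visits any subset of them in increasing order. In a *complete network*, a path may visit nodes in any order. Formulations are defined as in Section 2.2.

One distinction is needed for complete networks. A path in the auxiliary network of [10] can represent a sequence with a repeated node, such as $(s,1,2,3,1,4,t)$ when $k=1$ (a similar point arises for quadratic shortest paths [9]). We therefore claim upper bounds only for acyclic networks. Our lower bounds for complete networks hold whether or not nonconsecutive repetitions are allowed.

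### 3.3. Independent Failures

**Theorem 4.** *Let the $n$ white nodes fail independently with probability $q=1-p$, and let the lengths lie in $[1,\Delta]$.*

*(a) For acyclic networks and every $k\ge0$, the auxiliary network gives a formulation of size $O(n^{k+2})$ with guarantee $1+(\Delta-1)q^{k+1}$.*

*(b) Given $p_0\in(0,1)$, $\theta>0$, and $1\le\rho<1+\theta$, there is a $\Delta_0$ with the following property. Suppose that $\Delta\ge\Delta_0$, $p\ge p_0$, and $(\Delta-1)q^{k+1}\ge\theta$. Then every formulation with guarantee $\rho$, for acyclic or for complete networks, has size $\Omega((n/\log n)^{k+3})$ as $n$ grows with the other parameters fixed.*

*Proof.* (a) A path with $\ell'$ white nodes traverses $1+p\ell'$ arcs on average. Let $\tilde L_c$ be its expected length when every step that skips more than $k$ nodes is charged $1$. Such a step requires the $k+1$ nodes after a working node to fail. The expected number of these steps is therefore at most $(1+p\ell')q^{k+1}\le q^{k+1}\tilde L_c$, and

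$$\tilde L_c\le E_d[L_c]\le\bigl(1+(\Delta-1)q^{k+1}\bigr)\tilde L_c.$$

The quantity $\tilde L_c$ equals $1+p\ell'$ plus the expected sum of $d-1$ over the steps that skip at most $k$ nodes. It is thus a path length in the network whose nodes record the last $k+1$ white nodes visited, or all of them if there are fewer. Add a variable $z_{uv}$ for every original arc and conclude as in Theorem 1.

(b) Choose $\delta\le1/2$, with $1/\delta$ an integer, so small that

$$1+(1-\delta)^2\theta>\rho\,\bigl(1+6\delta(1+\theta)/p_0^2\bigr). \tag{9}$$

Put $h=k+1$ and

$$\ell=\left\lceil\frac{h+1/p}{\delta}\right\rceil,\quad g=\left\lceil\frac q\delta\right\rceil,\quad M=\frac{1+\theta}{g\,p\,q^{g-1}},\quad M'=\frac{2(1+\theta)}{q^{g-1}},\quad K=\frac{(1-\delta)\theta}{q^h}.$$

Then $\ell\ge h+2$, $\ell\ge2g$, and $K\le(1-\delta)(\Delta-1)$.

Either $g=1$ or $q>\delta$, so $q^{g-1}\ge\delta^{1/\delta}$. Hence $M$ and $M'$ are bounded in terms of $p_0$, $\theta$, and $\delta$. Also $\ell=O(\log\Delta)$, since $(\Delta-1)(1-p_0)^h\ge\theta$. We can therefore choose $\Delta_0$ so that

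$$\ell\max(M,M')\le\delta(\Delta-1)\qquad\text{and}\qquad p^2\Delta\ge p\ell(1+\theta). \tag{10}$$

Divide the white nodes, in order, into stages $V_1,\dots,V_\ell$ of nearly equal size, and put $V_0=\{s\}$ and $V_{\ell+1}=\{t\}$. Take the labels of Lemma 2. Given a labeling $y$, the length $d_y$ of an arc from $V_i$ to $V_j$, with $i<j$, is the sum of three parts:

- a unit length;
- a *surcharge*, equal to $\max(0,j-i-g)$ times $M$ if both ends are white, and times $M'$ otherwise;
- a *penalty* $K$, if both ends are white and their labels are incompatible.

Every other arc has length $\Delta$. By (10), all lengths lie in $[1,\Delta]$. We claim that

$$\mathrm{OPT}(d_y)\ge p\ell\,\bigl(1+(1-\delta)^2\theta\bigr). \tag{11}$$

If the stages do not increase strictly along a path, then two consecutive white nodes are joined by an arc of length $\Delta$. This arc is traversed with probability $p^2$, and (10) gives the required bound. So consider a path $(x_0,\dots,x_{\ell'+1})$ with increasing stages. It omits $\ell-\ell'$ of them.

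We first show that its expected surcharge is at least $p(1+\theta)(\ell-\ell')$. There are two cases:

1. $\ell'<g$. The arc $(s,t)$ is traversed with probability at least $q^{g-1}$, and its surcharge is $M'(\ell+1-g)\ge M'\ell/2$. This contributes at least $(1+\theta)\ell$.
2. $\ell'\ge g$. Count only the steps $(x_i,x_{i+g})$. The surcharge of such a step is $M$ or $M'$ times the number of omitted stages that it passes over. A step with two white ends has probability $p^2q^{g-1}$, so it contributes $p(1+\theta)/g$ for each such stage. The step from $s$ and the step into $t$ have probability $pq^{g-1}$, so they contribute $2p(1+\theta)$ for each such stage. Every omitted stage is passed over by one of these last two steps, or else by $g$ steps with white ends.

Next, by (5), the expected penalty is at least

$$K\sum_{r\ge h}(\ell'-1-r)p^2q^r=Kpq^h(\ell'-h-1/p)\ge(1-\delta)\theta p\,(\ell'-\delta\ell).$$

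Here we have extended the sum in (5) by terms that are not positive. Adding the unit lengths, we find that the expected length is at least

$$p\ell'+p(1+\theta)(\ell-\ell')+(1-\delta)\theta p(\ell'-\delta\ell)\ \ge\ p\ell+(1-\delta)^2\theta p\ell.$$

This proves (11).

Now consider the paths that take one node from every stage. Without penalties, they all have the same expected length $B_0$, which does not depend on $n$. The steps between white nodes have a total expected surcharge of at most

$$\ell M\sum_{j>g}(j-g)p^2q^{j-1}=\ell Mq^g\le\ell\delta(1+\theta)/p.$$

The step leaving $s$ advances by more than $j$ stages with probability at most $q^j$. Its expected surcharge is thus at most $M'\sum_{j\ge g}q^j\le2(1+\theta)/p$. The same holds for the step entering $t$. Since $\delta\ell\ge1$,

$$B_0\le1+p\ell+(\delta\ell+4)(1+\theta)/p\le p\ell\,\bigl(1+6\delta(1+\theta)/p_0^2\bigr).$$

By (9) and (11), a formulation with guarantee $\rho$ has $\mathrm{LP}(d_y)\ge B_0+\zeta$ for all $y$, where $\zeta>0$ does not depend on $n$. Lemma 1 then represents

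$$\sum_{i<j}K\alpha_{j-i-1}\,I_{ij}(y(x))-\zeta$$

in the form (6), with $\eta>0$ independent of $n$. Lemma 3, with $\Pi=\Theta(n^{k+3})$, completes the proof. ∎

### 3.4. A Bounded Number of Failures

We finally return to the laws of Theorem 3 of [10].

**Theorem 5.** *For every $k\ge1$, there is a $\kappa>0$ with the following property. Consider complete networks with $m\ge2$ black nodes, $n\ge2(k+2)$ white nodes, and arbitrary nonnegative lengths. Let the law be node invariant, with $\Pr(W<n-k)=0$ and $\Pr(W=n-k)>0$. Put $T=mn^{k+1}+n^{k+2}+m^2$. Then every formulation with guarantee $\rho$ has size at least*

$$\frac{\kappa\,T}{(\rho^2\ln T)^{k+2}}.$$

*For $m=2$, the same bound holds for acyclic networks.*

*Proof.* Under such a law, any given set of at most $k$ white nodes can fail, while two other given ones work, with positive probability. We call an arc *forbidden* if we give it length $1/\gamma$, where $\gamma$ is the smallest positive probability of an outcome. A path that can traverse a forbidden arc then has expected length at least $1$.

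We use stages $V_1,\dots,V_{k+2}$ and the labels of Lemma 2 with $h=k$ and $\ell=k+2$. The stages are chosen in one of two ways:

1. If $m\le n$, divide the white nodes into $k+2$ nearly equal stages. The arcs from $s$ to $V_1,\dots,V_{k+1}$ and from $V_2,\dots,V_{k+2}$ to $t$ have length $0$.
2. If $m>n$, let $V_1$ consist of the black nodes other than $s$ and $t$, and divide the white nodes into $k+1$ nearly equal stages $V_2,\dots,V_{k+2}$. The arcs from $s$ to $V_1$ and from white nodes to $t$ have length $0$.

Call a path *full* if it takes one node from each stage in order. A full path traverses its arc from $V_i$ to $V_j$, for $1\le i<j\le k+2$, with a probability $\pi_{ij}>0$. Given a labeling $y$, an arc from $V_i$ to $V_j$ has length $1/\pi_{ij}$ if its ends are incompatible, and $0$ otherwise. All remaining arcs are forbidden.

A full path would need $k+1$ failures to traverse a forbidden arc. Its expected length is therefore its number of incompatible pairs. This number is at least $1$, since the complete graph on $k+2$ vertices has treewidth $k+1$.

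Every other path can traverse a forbidden arc. This is clear if one of its own arcs is forbidden. If not, its stages increase and it omits at least one of them.

- In case 1, it has at most $k+1$ white nodes. If it has at most $k$, they can all fail, and $(s,t)$ is traversed. If it has $k+1$, one of them lies in $V_1$ or $V_{k+2}$ and can be the only one to work. A forbidden arc into $t$ or out of $s$ is then traversed.
- In case 2, it enters $V_1$ and then has at most $k$ white nodes. These can all fail, and a forbidden arc from $V_1$ to $t$ is traversed.

Thus $\mathrm{OPT}(d_y)\ge1$ and $\mathrm{LP}(d_y)\ge1/\rho$. Apply Lemma 1 to the full paths, and then Lemma 3 with $\omega_{ij}=1$ and $\eta=1/(\rho\binom{k+2}{2})$. We have $\Pi\le T$, and $\Pi$ is of order $n^{k+2}$ in case 1 and $mn^{k+1}$ in case 2. This proves the bound unless $m^2$ is the largest term of $T$.

In that case, consider the paths $(s,u,v,t)$, where $u$ and $v$ are distinct black nodes other than $s$ and $t$. Consider also the length functions equal to $1$ on one such arc $(u,v)$ and $0$ elsewhere. The expected lengths form an identity matrix of order $(m-2)(m-3)$. The guarantee gives $\mathrm{LP}(d)\ge0$, so by Lemma 1 with $\sigma=0$, the size is at least the rank of this matrix. ∎

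## 4. CONCLUSION AND DISCUSSION

In Section 2, we determined the trade-off between the size exponent and the accuracy of linear formulations of the PSPP, for a fixed number of stages and bounded lengths. For node invariant laws, the auxiliary networks of [10] attain it. In Section 3, we obtained the same conclusion asymptotically for acyclic networks with independent failures. We also showed that, with a bounded number of failures, accepting a constant factor in accuracy saves at most logarithmic factors in size.

Theorem 3 explains why so simple a truncation is optimal. In the worst case, a formulation of size $n^{k+3-\varepsilon}$ can account only for a set of pairs of stages of treewidth at most $k+1$. Under a node invariant law, the heaviest such set consists of the nearest pairs, and these are the pairs that the auxiliary network keeps.

Some limits should be noted. The bounds concern formulations with fixed constraints, and not the running time of arbitrary algorithms. The constants deteriorate quickly with $k$ and $\ell$, and we do not know whether the logarithmic factors can be removed. For complete networks in which paths may not repeat a node, we have given lower bounds only. Finally, it would be interesting to know the corresponding trade-off for semidefinite formulations.
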